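\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,geometry,enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title{The asymptotic extent of quantile crossing,\\ with and without generated variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Fitted regression quantiles cross even when the true ones do not. We determine by how much, for smooth and correctly specified linear models with a fixed number of bounded, continuously distributed covariates, at quantile levels away from $0$ and $1$. Except at the covariate mean, the largest distance between two levels whose fitted quantiles are in the wrong order is asymptotic to $\log n/(\kappa n)$, where $\kappa$ has an explicit variational formula. This follows from a limit shape theorem for the increments of the regression quantile process at scale $\log n/n$. The dependent variable and covariates may be generated by a $\sqrt n$-consistent first step. The order is then unchanged, and so is the constant if the first step is smooth and nondegenerate, like least squares, or is suitably rounded. For this measure of crossing we settle the conjecture of Bhattacharya (2020) that estimating constant slopes in a first step helps monotonicity. It holds for all smooth coefficient functions and all covariate values, extrapolated ones included, if and only if the conditional mean of the removed covariates is linear in the retained ones.
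\end{abstract}

\section{Introduction}\label{sec:intro}

A conditional quantile increases with its level, but the estimator of \cite{KB78} is computed one level at a time and need not do so. \cite{BK82} show that the fitted quantile is monotone at the sample mean of the covariates. Elsewhere the fitted planes can cross, and a large literature offers remedies. \cite{H97} restricts the model, \cite{BRW10} and more recently \cite{AHT26} constrain the estimator, and \cite{CFG10} rearrange the fitted curve. \cite{GC26} show that quantile total variation denoising needs no such repair.

Much less is known about the size of the problem being repaired. \cite{NP08} show that interpolating the estimator along a grid of levels gives a monotone curve with probability tending to one, for a range of meshes polynomially coarser than $1/n$. In a smooth, correctly specified model, rearrangement moves the fit by $o_{\PP}(n^{-1/2})$ \citep{CFG10}. \cite{P91} bounds the number of breakpoints of the process by $O_{\PP}(n\log n)$, and \cite{P12} obtains a refined normal approximation. To our knowledge, the exact resolution at which regression quantiles stop crossing has not been found.

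The question arises sharply in \cite{B20}, who studies generated quantile regression (GQR), in which the dependent variable or the covariates depend on a parameter estimated in a first step. In her leading example some slopes are constant across quantiles. These are estimated by least squares, and the corresponding covariates are subtracted from the outcome before the quantile regression is run. She expects this to bring the fit nearer to monotonicity and reports timber auction estimates in support. Her asymptotic theory cannot decide the conjecture. It rests on a uniform Bahadur expansion whose remainder, on the scale of the coefficients, is of order $(\log n/n)^{3/4}$, and crossing turns out to be much smaller than that.

This paper finds the asymptotic extent of crossing for both standard quantile regression (QR) and GQR. We work with a smooth, correctly specified linear model, a fixed number of bounded continuous covariates, and a compact interval of interior levels. The increments of the estimated process, magnified by $n/\log n$ in both level and coefficient, are shown to fill a deterministic set described by an explicit Poisson rate function. This yields a constant $\kappa$, finite except at the covariate mean, with the following property. On a grid of mesh $c\log n/n$, the fitted quantiles are correctly ordered with probability tending to one if $c\kappa>1$, and have $n^{1-c\kappa+o_{\PP}(1)}$ inversions if $c\kappa<1$. The depth of the worst inversion is also of order $\log n/n$, with an explicit constant. These limits are the same as for a known first step parameter if its estimator is smooth and nondegenerate, or if it is any $\sqrt n$-consistent estimator rounded by an asymptotically negligible amount.

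Without covariates, the result is of the type of \cite{ER70} and is known from the work of \cite{M84}, \cite{DD84} and \cite{DM92} on the sample quantile process. Those results can draw on the representation of order statistics by sums of exponential variables, which has no counterpart in regression: the fitted plane is located by the whole sample and can turn back over observations it has already passed. Our upper bound combines Cram\'er's exponential tilting with the concentration inequality of \cite{E68}. For the lower bound we explore the sample through a sequence of disjoint slabs, steered so as to follow the estimator. The failure probability is small enough to cover all first step values at once.

The limit shape answers the question of \cite{B20}. If the conditional mean of the removed covariates is linear in the retained ones, as in her simulation design, the GQR shape is a section of the QR shape. The limiting crossing range of GQR is then never longer than that of QR, and it is strictly shorter at almost every covariate value. The condition is also necessary. When it fails, there are a location-scale model and a covariate value, possibly outside the support, at which the first step lengthens the crossing range.

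Section \ref{sec:model} defines the estimator and the measures of crossing. Section \ref{sec:asy} states the limit theorems, Section \ref{sec:ex} applies them to constant slopes, and Section \ref{sec:con} concludes. The longer proofs are in the Appendices.

\section{Quantile crossing with generated variables}\label{sec:model}

Let $W_i=(Y_i,Z_i)$, $i=1,\dots,n$, be the observations. For $\theta\in\R^k$, the generated variables are $X_i(\theta)=h(Z_i,\theta)\in\R^p$ and $Y_i(\theta)=g(Y_i,Z_i,\theta)$, and the first coordinate of $X_i(\theta)$ is $1$. Write $X=X(\theta_0)$ and $\mu=\E[X]$. The model is
\begin{equation}\label{eq:model}
Y(\theta_0)=X'\beta(U),\qquad U\mid Z\sim\mathcal U[0,1].
\end{equation}
Quantile levels range over $\T=[\underline\tau,\overline\tau]$, where $0<\underline\tau<\overline\tau<1$. The derivative of $\beta$ is $\beta^{(1)}$, and throughout $\ell=\log n$.

\paragraph{First step.} An estimator $\hth$ of $\theta_0$ is computed from the same sample. Standard QR is the case $k=0$.

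\paragraph{Second step.} With $\rho_\tau(u)=u(\tau-\mathbb I(u<0))$, let
\begin{equation}\label{eq:est}
\hb(\tau;\theta)\in\arg\min_a\sum_{i=1}^n\rho_\tau\big(Y_i(\theta)-X_i(\theta)'a\big),\qquad \hb(\tau)=\hb(\tau;\hth).
\end{equation}
All results hold for every choice of minimiser.

\paragraph{Measures of crossing.} Call $x\in\R^p$ \emph{admissible} if its first coordinate is $1$ and $x'\beta^{(1)}(\tau)>0$ on $\T$. Let $\A$ be a nonempty compact set of admissible values, such as a single point or the support $\mathcal X$ of $X$. Two levels $\tau_1<\tau_2$ in $\T$ \emph{cross on} $\A$ if $x'\hb(\tau_2)<x'\hb(\tau_1)$ for some $x\in\A$. The range and the depth of crossing are
\begin{align*}
R_n(\A)&=\sup\{\tau_2-\tau_1:\ \tau_1<\tau_2\text{ cross on }\A\}\qquad(\sup\emptyset=0),\\
D_n(\A)&=\sup\{x'\hb(\tau_1)-x'\hb(\tau_2):\ \tau_1\le\tau_2\text{ in }\T,\ x\in\A\}.
\end{align*}
For $c>0$, let $N_n(\A,c)$ be the number of pairs of consecutive multiples of $c\ell/n$ in $\T$ that cross on $\A$.

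\subsection{Motivating example: constant slopes}\label{sec:mot}

Suppose that a further $k$ covariates $V$ have slopes which do not vary with the level:
\begin{equation}\label{eq:const}
Y=X'\beta(U)+V'\theta_0,\qquad U\mid(X,V)\sim\mathcal U[0,1].
\end{equation}
QR fits the quantiles of $Y$ on $(X,V)$. GQR takes $\hth$ from the least squares regression of $Y$ on $(X,V)$ and fits the quantiles of $Y-V'\hth$ on $X$. The term $v'\hth$ is the same at every level, so crossing of the GQR fit at $(x,v)$ depends on $x$ only. The conjecture is that GQR crosses less than QR.

\section{Asymptotic analysis}\label{sec:asy}

The dimensions $p\ge2$ and $k\ge0$ are fixed. We use three assumptions.

\begin{assumption}[First step]\label{A1}
$\sqrt n(\hth-\theta_0)=O_{\PP}(1)$.
\end{assumption}

\begin{assumption}[Model]\label{A2}
The $W_i$ are i.i.d., \eqref{eq:model} holds, and $Z$ lies in a compact set $\mathcal Z$. Near $\theta_0$, $h$ is continuous, and $h$ and $g$ are Lipschitz in $\theta$ uniformly in their other arguments. The last $p-1$ coordinates of $X$ have a Lebesgue density which is positive on a connected open set and zero elsewhere.
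\end{assumption}

\begin{assumption}[Smoothness]\label{A3}
$\beta$ is continuously differentiable on $(0,1)$, and $x'\beta^{(1)}(\tau)>0$ for all $x\in h(\mathcal Z,\theta_0)$ and $\tau\in(0,1)$. For $\theta$ near $\theta_0$, $Y(\theta)$ has a density $f(y|z,\theta)$ given $Z=z$. This density is jointly continuous on a neighbourhood of the set $\{(h(z,\theta_0)'\beta(\tau),z,\theta_0):z\in\mathcal Z,\tau\in\T\}$, on which it equals
\[
f_\tau(x)=1/x'\beta^{(1)}(\tau),\qquad x=h(z,\theta_0).
\]
\end{assumption}

Assumptions \ref{A2} and \ref{A3} are close to those of \cite{B20}. Crossing is decided by about $\log n$ observations, and which ones they are can change when $\theta$ moves by $\log n/n$. For exact constants we therefore ask slightly more of the first step. Call it \emph{stable} if $k=0$ or one of the following holds.
\begin{enumerate}
\item[(S1)] $\hth-\theta_0=n^{-1}A\sum_{i=1}^n\psi(W_i)+O_{\PP}(1/n)$, where $A$ is a matrix, $\psi(W)\in\R^q$ is centred, and $\big(\psi(W),X(\mathbb I(U\le\tau)-\tau)\big)$ has a finite nonsingular covariance matrix for each $\tau\in\T$.
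\item[(S2)] $\hth$ takes its values in $(\ell\sqrt n)^{-1}\mathbb Z^k$.
\end{enumerate}
Condition (S1) is typical of smooth estimators and is checked for least squares in Section \ref{sec:ex}. Any estimator can be made to satisfy (S2) by rounding, which is Le Cam's discretisation device \citep[Section 5.7]{V98} and has no first order effect. Set $r=1$ if the first step is stable, and $r=1+k/2$ otherwise.

For $\tau\in\T$, $t\ge0$ and $b,\lambda\in\R^p$, define
\begin{align}
\Lambda_\tau(b,\lambda)&=\E\Big[f_\tau(X)\,|X'b|\,\big(e^{\sgn(X'b)\lambda'X}-1\big)\Big],\nonumber\\
I_\tau(t,b)&=\sup_{\lambda\in\R^p}\big\{t\lambda'\mu-\Lambda_\tau(b,\lambda)\big\}\qquad\text{if }\mu'b\ge0,\label{eq:I}
\end{align}
and $I_\tau(t,b)=\infty$ if $\mu'b<0$. Let $H(\tau)=\E[f_\tau(X)XX']$, $J=\E[XX']$ and $\Sigma(\tau)=H(\tau)^{-1}JH(\tau)^{-1}$. Note that $H(\tau)\beta^{(1)}(\tau)=\mu$.

\begin{proposition}\label{P1}
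Under Assumptions \ref{A2} and \ref{A3}:
\begin{enumerate}[(i)]
\item $I$ is nonnegative, lower semicontinuous in $(\tau,t,b)$ and positively homogeneous of degree one in $(t,b)$. Moreover $I_\tau(t,b)\ge\|b\|/C-Ct$ for some $C>0$.
\item For $t>0$, $I_\tau(t,b)$ is finite if and only if $\mu'b>0$. On that set the supremum in \eqref{eq:I} is attained, and $I$ is continuous and continuously differentiable in $b$. Neither $I$ nor $\nabla_bI$ vanishes there unless $b=t\beta^{(1)}(\tau)$.
\item Every point with $I\le1$ is a limit of points with $t>0$ and $I<1$.
\item Fix $\tau$. If $x$ varies so that $x'\beta^{(1)}(\tau)>0$ and the right side below tends to zero, then
\[
\inf\{I_\tau(1,b):x'b\le0\}\sim\frac{(x'\beta^{(1)}(\tau))^2}{2x'\Sigma(\tau)x}.
\]
\end{enumerate}
\end{proposition}

\textbf{Proof of Proposition \ref{P1}}: Given in Appendix 1.

\medskip

The objects of study are the magnified increments
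\[
\Xi_n(\tau_1,\tau_2)=\Big(\tau_1,\ \frac n\ell(\tau_2-\tau_1),\ \frac n\ell\big(\hb(\tau_2)-\hb(\tau_1)\big)\Big),\qquad\tau_1<\tau_2\text{ in }\T .
\]
They are points $(\tau,t,b)$ of $\T\times[0,\infty)\times\R^p$, and topological terms refer to this space.

\paragraph{Heuristics.} By the first order condition, the covariate vectors of the observations below the fitted $\tau$-plane sum to about $\tau\sum_iX_i$. Suppose the level rises by $t\ell/n$ and the coefficient moves by $b\ell/n$. Then the signed covariates $\sgn(X_i'b)X_i$ of the observations in the wedge between the two planes must sum to about $\ell t\mu$. For a fixed wedge this sum is nearly compound Poisson, with cumulant generating function $\ell\Lambda_\tau(b,\cdot)$, so the probability is about $n^{-I_\tau(t,b)}$. There are $n^{1-o(1)}$ essentially different levels at which to try. One thus expects to see exactly those increments with $I\le1$. The difficulty is that the position of the wedge is chosen by the data, through both steps. The next Proposition shows that the count is nevertheless right.

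\begin{proposition}\label{P2}
Under Assumptions \ref{A1}--\ref{A3}, each of the following holds with probability tending to one.
\begin{enumerate}[(i)]
\item Let $t>0$, $I_\tau(t,b)<1$, $\delta_n=t\ell/n$ and $\varepsilon>0$, and let $O$ be a neighbourhood of $(\tau,t,b)$. At least $n^{1-I_\tau(t,b)-\varepsilon}$ integers $j$ satisfy $\Xi_n(j\delta_n,(j+1)\delta_n)\in O$.
\item Let $F$ be a closed set on which $t$ is bounded, and let $I_*<\inf_FI$. At most $n^{r-I_*}$ intervals $[j/n,(j+1)/n)$ contain a level $\tau_1$ such that $\Xi_n(\tau_1,\tau_2)\in F$ for some $\tau_2$.
\end{enumerate}
\end{proposition}

\textbf{Proof of Proposition \ref{P2}}: Given in Appendix 1.

\medskip

Let $\K_n$ be the set of all $\Xi_n(\tau_1,\tau_2)$, and let $\K(u)=\{(\tau,t,b):I_\tau(t,b)\le u\}$.

\begin{theorem}[Limit shape]\label{T1}
Under Assumptions \ref{A1}--\ref{A3}:
\begin{enumerate}[(i)]
\item if an open set $O$ meets $\K(1)$, then $\PP(O\cap\K_n\ne\emptyset)\to1$;
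\item if a closed set $F$, on which $t$ is bounded, does not meet $\K(r)$, then $\PP(F\cap\K_n=\emptyset)\to1$.
\end{enumerate}
In this hit-and-miss sense, $\K_n$ converges to $\K(1)$ whenever the first step is stable.
\end{theorem}

\textbf{Proof of Theorem \ref{T1}.} Part (i) follows from Propositions \ref{P1}-(iii) and \ref{P2}-(i). In (ii), Proposition \ref{P1}-(i) shows that $\inf_FI$ is attained or infinite, so it exceeds $r$. Apply Proposition \ref{P2}-(ii) with $I_*>r$. $\hfill\square$

\medskip

Define the crossing exponent
\begin{equation}\label{eq:kappa}
\kappa(\A)=\inf\{I_\tau(1,b):\ \tau\in\T,\ x\in\A,\ x'b\le0\}.
\end{equation}

\begin{theorem}[Extent of crossing]\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\A\ne\{\mu\}$ be a nonempty compact set of admissible values. Then $\kappa=\kappa(\A)$ lies in $(0,\infty)$. If the first step is stable:
\begin{enumerate}[(i)]
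\item $nR_n(\A)/\log n\overset{p}{\to}1/\kappa$;
\item $nD_n(\A)/\log n\overset{p}{\to}\max\{-x'b:\ x\in\A,\ (\tau,t,b)\in\K(1)\}\in(0,\infty)$;
\item if $c\kappa>1$ then $\PP(N_n(\A,c)=0)\to1$, and if $c\kappa<1$ then $\log N_n(\A,c)/\log n\overset{p}{\to}1-c\kappa$.
\end{enumerate}
Without stability, $1-o_{\PP}(1)\le\kappa nR_n(\A)/\log n\le1+k/2+o_{\PP}(1)$.
\end{theorem}

\textbf{Proof of Theorem \ref{T2}.} Some $x\in\A$ is not proportional to $\mu$, so there is a $b$ with $x'b<0<\mu'b$, and $\kappa<\infty$. By Proposition \ref{P1} the infimum in \eqref{eq:kappa} is attained and positive. By continuity it is unchanged if $x'b\le0$ is replaced by $x'b<0$.

Take $t_1>r/\kappa$. By homogeneity, the closed set $\{t_1\le t\le2t_1,\ \min_{x\in\A}x'b\le0\}$ misses $\K(r)$. Hence, with probability tending to one, $x'\hb$ has a positive increment over every interval with length between $t_1\ell/n$ and $2t_1\ell/n$, for every $x\in\A$. Any longer interval splits into such intervals, so $R_n(\A)\le t_1\ell/n$. For $t_0<1/\kappa$, the open set $\{t>t_0,\ \min_{x\in\A}x'b<0\}$ meets $\K(1)$, so $R_n(\A)>t_0\ell/n$ with probability tending to one. This proves (i) and the final statement.

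Let $d$ be the maximum in (ii). It is positive by the last step. It is finite and attained because on $\K(1)$ the inequality $x'b\le0$ forces $t\le1/\kappa$, which bounds $b$. Only pairs of levels with $t\le t_1$ can contribute to $D_n(\A)$. Theorem \ref{T1}, applied to $\{\max_{x\in\A}(-x'b)>d-\varepsilon\}$ and $\{t\le t_1,\ \max_{x\in\A}(-x'b)\ge d+\varepsilon\}$, gives (ii).

For the upper bounds in (iii), apply Proposition \ref{P2}-(ii) to $\{t=c,\ \min_{x\in\A}x'b\le0\}$, on which $\inf I=c\kappa$. For the lower bound, apply Proposition \ref{P2}-(i) at a point with $t=c$, $x'b<0$ for some $x\in\A$, and $I$ close to $c\kappa$. $\hfill\square$

\smallskip

\textbf{Remark 1.} For $\A=\{\mu\}$ we have $\kappa=\infty$, and the same proof gives $R_n(\A)=o_{\PP}(\log n/n)$.

\smallskip

\textbf{Remark 2.} The uniform distance from $\tau\mapsto x'\hb(\tau)$ to the set of nondecreasing functions is $D_n(\{x\})/2$. Part (ii) therefore gives the asymptotic size of the smallest repair that restores monotonicity at $x$.

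\smallskip

\textbf{Remark 3.} Theorem \ref{T1} also measures smoothness. For a stable first step, $t_0>0$ and $a\in\R^p$, the argument for part (ii) gives
\[
\frac n\ell\sup_{0<\tau_2-\tau_1\le t_0\ell/n}\big|a'\hb(\tau_2)-a'\hb(\tau_1)\big|\overset{p}{\to}\max\{|a'b|:(\tau,t,b)\in\K(1),\ t\le t_0\}.
\]

\textbf{Remark 4.} The factor $1+k/2$ is only an upper bound. We do not claim that any first step attains it.

\section{Example revisited}\label{sec:ex}

\subsection{When the first step reduces crossing}

Return to model \eqref{eq:const}, with $k\ge1$. Suppose that the nonconstant coordinates of $(X,V)$ have a density which is positive on a bounded connected open set and zero elsewhere. Call $\beta$ \emph{regular} if it is continuously differentiable and square integrable on $(0,1)$, with $x'\beta^{(1)}>0$ for all $x\in\mathcal X$.

For regular $\beta$, both estimators of Section \ref{sec:mot} satisfy Assumptions \ref{A1}--\ref{A3} with $Z=(X,V)$. Indeed, the conditional density of $Y-V'\theta$ at $y$ is that of $x'\beta(U)$ at $y+v'(\theta-\theta_0)$. Least squares has the expansion in (S1) with $\psi(W)=Z\,X'(\beta(U)-\E[\beta(U)])$. To check nonsingularity, suppose $a_1'\psi(W)+a_2'X(\mathbb I(U\le\tau)-\tau)=0$ almost surely. The first term is continuous in $U$, so $a_2'X=0$ almost surely. Hence $a_2=0$, and then $a_1=0$. The first step is therefore stable.

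Superscripts $G$ and $Q$ refer to GQR and QR. We write $\kappa^G(x)$ and $\kappa^Q(x,v)$ for the exponents at a single point. A larger exponent means less crossing.

\begin{theorem}\label{T3}
For a design as above, the following are equivalent.
\begin{enumerate}[(a)]
\item $\E[V|X]=\Pi X$ for some matrix $\Pi$.
\item For every regular $\beta$, $I^G_\tau(t,b)=I^Q_\tau(t,(b,0))$ for all $(\tau,t,b)$. In particular, the GQR limit shape is the section of the QR limit shape on which the slopes of $V$ do not move.
\item For every regular $\beta$, every admissible $x$ and every $v\in\R^k$, $\kappa^G(x)\ge\kappa^Q(x,v)$.
\end{enumerate}
When they hold, for each $\beta$ and $x$ the inequality in (c) is strict for all but at most one $v$. If $V$ is independent of $X$ and has support $\mathcal V$, then also $\kappa^G(\mathcal X)>\kappa^Q(\mathcal X\times\mathcal V)$.
\end{theorem}

\textbf{Proof of Theorem \ref{T3}.} \emph{(a) implies (b).} The function $f_\tau$ is the same for both estimators and depends on $X$ only. For $\lambda=(\lambda_1,\lambda_2)$, Jensen's inequality given $X$ yields
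\[
\Lambda^Q_\tau((b,0),\lambda)\ge\Lambda^G_\tau(b,\lambda_1+\Pi'\lambda_2),
\]
while $\lambda'\E[Z]=(\lambda_1+\Pi'\lambda_2)'\mu$. So $I^Q_\tau(t,(b,0))\le I^G_\tau(t,b)$. Taking $\lambda_2=0$ gives the reverse inequality.

\emph{(b) implies (c), and strictness.} Since $(x,v)'(b,0)=x'b$, (c) follows from \eqref{eq:kappa}. Let $x\ne\mu$ and let $(\tau,b)$ attain $\kappa^G(x)$. If equality holds at $v$, then $(b,0)$ minimises $I^Q_\tau(1,\cdot)$ over the half-space with normal $(x,v)$. The gradient at $(b,0)$ is nonzero by Proposition \ref{P1}-(ii), so it is a nonzero multiple of $(x,v)$. This determines $v$. If $x=\mu$, then $\kappa^G(x)=\infty$, whereas $\kappa^Q(x,v)<\infty$ unless $v=\E[V]$. Under independence, take an $x$ attaining $\kappa^G(\mathcal X)$ and a non-exceptional $v\in\mathcal V$.

\emph{(c) implies (a).} Let $\widetilde V$ be the residual of the linear projection of $V$ on $X$, normalised so that $\E[\widetilde V\widetilde V']$ is the identity. Suppose (a) fails, so that $\E[\widetilde V|X]\ne0$. There is then a $\gamma$, close to $(1,0,\dots,0)'$ but not proportional to it, such that
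\[
B=\E\big[X\widetilde V'/X'\gamma\big]\ne0 .
\]
Otherwise, writing $X=(1,\widetilde X)$, the first row of $B$ would give $\E[\widetilde V/(1-\widetilde X'u)]=0$ for all small $u$. Expanding in $u$ would make $\widetilde V$ orthogonal to all polynomials in the bounded vector $\widetilde X$, so that $\E[\widetilde V|X]=0$.

Take $\beta(\tau)=\tau\gamma$. It is regular, $f_\tau(X)=1/X'\gamma$, and the rate functions do not depend on $\tau$. Also $\gamma'B=\E[\widetilde V']=0$. The matrix $(\Sigma^G)^{-1}=HJ^{-1}H$ is the Gram matrix of the projection of $X/X'\gamma$ on the span of $X$. The leading $p\times p$ block of $(\Sigma^Q)^{-1}$ is the Gram matrix of its projection on the span of $(X,V)$, and so equals $(\Sigma^G)^{-1}+BB'$. By the Schur complement formula,
\[
\min_v\ (x,v)'\Sigma^Q(x,v)=x'\big((\Sigma^G)^{-1}+BB'\big)^{-1}x,
\]
which is strictly less than $x'\Sigma^Gx$ whenever $B'\Sigma^Gx\ne0$. A nonzero column of $B$ has this property and is orthogonal to $\gamma$. As $\gamma$ is not proportional to $(1,0,\dots,0)'$, we can perturb that column within $\gamma^\perp$ and rescale it to obtain such a vector $x_0$ with first coordinate $1$. Let $v_0$ be the corresponding minimiser, and let $x\to x_0$ through admissible values. Proposition \ref{P1}-(iv) gives
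\[
\frac{\kappa^Q(x,v_0)}{\kappa^G(x)}\to\frac{x_0'\Sigma^Gx_0}{(x_0,v_0)'\Sigma^Q(x_0,v_0)}>1,
\]
so (c) fails. $\hfill\square$

\medskip

Condition (a) covers independent and elliptically distributed covariates, with any regular form of heteroscedasticity. Where the inequality is strict, Theorem \ref{T2} shows that the ratio of the GQR and QR crossing ranges converges to $\kappa^Q/\kappa^G<1$. On a grid of mesh $c\log n/n$ with $1/\kappa^G<c<1/\kappa^Q$, with probability tending to one GQR does not cross at all, while QR has polynomially many inversions. This applies to the whole covariate support in the simulation design of \cite{B20}. Note that the covariate value constructed in the last part of the proof may lie outside the support.

\subsection{The number of covariates}

The gain can be made explicit for i.i.d.\ errors, that is, when only the intercept varies with the level.

\begin{proposition}\label{P3}
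Under Assumptions \ref{A2} and \ref{A3}, suppose that only the intercept of $\beta$ varies and that the $d=p-1$ covariates are independent and uniform. Then $\kappa_d=\kappa(\mathcal X)$ depends on $d$ only and is strictly decreasing in $d$. Moreover
\[
\kappa_1=\sup_{\lambda\in\R}\Big\{\frac\lambda2-\log\int_0^12ze^{\lambda z}dz\Big\},\qquad\lim_{d\to\infty}6d\,\kappa_d=1 .
\]
\end{proposition}

\textbf{Proof of Proposition \ref{P3}}: Given in Appendix 3.

\medskip

Numerically, $1/\kappa_1\approx4.36$. For a large fixed $d$, moving all covariates but one to the first step thus shortens the asymptotic crossing range from about $6d\log n/n$ to about $4.36\log n/n$.

\section{Conclusion}\label{sec:con}

In a smooth linear model with bounded continuous covariates, regression quantiles cross on the scale $\log n/n$, and one rate function gives the range, depth and number of the crossings. A stable first step leaves these limits unchanged. Using it to remove constant slopes reduces crossing when the removed covariates have a linear conditional mean, and can increase it otherwise.

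The limits are of first order in $\log n$ and may be approached slowly. Second order terms, discrete covariates, extreme levels and a growing number of covariates are not treated here.

\section*{Appendix 1. Proof section}
\renewcommand\theequation{A1.\arabic{equation}}
\setcounter{equation}{0}

\paragraph{Notation.} In the Appendices, $c$ and $C$ are positive constants which do not depend on $n$ and may change from line to line. Put $u_n=\ell/\sqrt{\log\ell}$, so that $u_n=o(\ell)$. A \emph{lattice point} is a vector whose coordinates are multiples of $1/n$. Define
\[
G(\theta,a)=\sum_iX_i(\theta)\,\mathbb I\big(Y_i(\theta)\le X_i(\theta)'a\big),\qquad S(\theta)=\sum_iX_i(\theta).
\]
The vector $G(\theta,a)-\tau S(\theta)$ is a subgradient at $a$ of the convex objective in \eqref{eq:est}. Hence
\begin{equation}\label{eq:sub}
\big(G(\theta,a)-\tau S(\theta)\big)'\big(\hb(\tau;\theta)-a\big)\le0\qquad\text{for all }a .
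\end{equation}
Fix a small compact neighbourhood $\mathcal N$ of $\{\theta_0\}\times\beta(\T)$. By Assumption \ref{A3} it can be chosen so that $c\le f(y|z,\theta)\le C$ for all $y$ between or close to values $h(z,\theta)'a$ with $(\theta,a)$ in or close to $\mathcal N$. If $\theta_n\to\theta_0$ and $a_n\to\beta(\tau)$, then $X(\theta_n)\to X$ uniformly, and given $Z$,
\begin{equation}\label{eq:loc}
\frac n\ell\big(Y(\theta_n)-X(\theta_n)'a_n\big)\quad\text{has density}\quad\frac\ell n\big(f_\tau(X)+o(1)\big),
\end{equation}
uniformly in $Z$ and on bounded sets. As \eqref{eq:loc} holds along every such sequence, the $o(1)$ terms derived from it below are uniform.

\subparagraph{Proof of Proposition \ref{P1}.}
(i) $\Lambda$ is jointly continuous, is homogeneous in $b$, and vanishes at $\lambda=0$. This gives the first three properties. For the lower bound, put $e=b/\|b\|$ and $\lambda=-e$ to get
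\[
I_\tau(t,b)\ge-t\|\mu\|+\|b\|\,\E\big[f_\tau(X)|X'e|(1-e^{-|X'e|})\big].
\]
The expectation is bounded away from zero by compactness.

(ii) Take $\lambda=\lambda_1-Tb$ and let $T\to\infty$. If $\mu'b=0$, the objective in \eqref{eq:I} tends to $t\lambda_1'\mu+\E[f_\tau(X)|X'b|]$. Since $\lambda_1$ is arbitrary, $I_\tau(t,b)=\infty$.

Now let $\mu'b>0$. The objective is strictly concave in $\lambda$, and we show that it tends to $-\infty$ along each ray $T\lambda_0$ with $\lambda_0\ne0$. This is clear if $(X'b)(X'\lambda_0)>0$ with positive probability. Otherwise $(x'b)(x'\lambda_0)\le0$ throughout the connected open set of Assumption \ref{A2}, and it suffices to prove $\lambda_0'\mu<0$. If $x'b$ does not change sign on that set, then $X'b>0$ and $X'\lambda_0<0$ almost surely, so $\lambda_0'\mu<0$. If it does change sign, then $x'\lambda_0$ vanishes on a relatively open piece of the hyperplane $x'b=0$. In that case $\lambda_0$ is a negative multiple of $b$, and again $\lambda_0'\mu<0$.

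The maximiser $\lambda$ therefore exists and is unique, and by concavity it is continuous in $(\tau,t,b)$. Since $\PP(X'b=0)=0$, $\Lambda$ is continuously differentiable in $b$, and the envelope theorem gives
\[
\nabla_bI_\tau(t,b)=-\E\big[f_\tau(X)\sgn(X'b)X\big(e^{\sgn(X'b)\lambda'X}-1\big)\big].
\]
If $\lambda\ne0$, then $I>0$ by strict concavity, and $\lambda'\nabla_bI<0$ because $u(e^u-1)>0$ for $u\ne0$. Finally, $\lambda=0$ exactly when $t\mu=H(\tau)b$, that is, when $b=t\beta^{(1)}(\tau)$.

(iii) For $t>0$, multiply $(t,b)$ by a number slightly below one. For $t=0$ and $\mu'b\ge0$, the choice $\lambda=-Tb$ shows that $I_\tau(0,b)=\E[f_\tau(X)|X'b|]$. A small change of $b$ therefore achieves $\mu'b>0$ and $I_\tau(0,b)<1$. The function $t\mapsto I_\tau(t,b)$ is then finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous at $0$.

(iv) Let $b=\beta^{(1)}(\tau)+u$ with $u$ small. Then $X'b>0$, and the objective at $t=1$ is the smooth function
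\[
\lambda'\mu-\E\big[(1+f_\tau(X)X'u)(e^{\lambda'X}-1)\big]=-\lambda'H(\tau)u-\tfrac12\lambda'J\lambda+O\big(\|\lambda\|^3+\|u\|\|\lambda\|^2\big).
\]
By the Implicit Function Theorem the maximiser is $-J^{-1}H(\tau)u+O(\|u\|^2)$. Hence $I_\tau(1,b)=\frac12u'\Sigma(\tau)^{-1}u+O(\|u\|^3)$. By (i) and (ii), $I_\tau(1,\cdot)$ is bounded away from zero outside any neighbourhood of $\beta^{(1)}(\tau)$. Minimising the quadratic form subject to $x'u\le-x'\beta^{(1)}(\tau)$ gives the claim. $\hfill\square$

\medskip

Both parts of Proposition \ref{P2} use the following uniform bounds, proved in Appendix 2.

\begin{lemma}\label{L1}
Let Assumptions \ref{A2} and \ref{A3} hold and fix $K>0$. With probability tending to one, for all $\|\theta-\theta_0\|\le\ell/\sqrt n$, all $a$ with $(\theta,a)\in\mathcal N$, and all $\tau,\tau_1,\tau_2\in\T$:
\begin{enumerate}[(i)]
\item $\|S(\theta)-n\mu\|\le C\ell\sqrt n$; and if $\|\widetilde\theta-\theta\|+\|\widetilde a-a\|\le K/n$, then $\|S(\widetilde\theta)-S(\theta)\|\le C$ and $\|G(\widetilde\theta,\widetilde a)-G(\theta,a)\|\le Cu_n$;
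\item $\|\hb(\tau;\theta)-\beta(\tau)\|\le C\ell/\sqrt n$ and $\|G(\theta,\hb(\tau;\theta))-\tau S(\theta)\|\le Cu_n$;
\item $\|\hb(\tau_2;\theta)-\hb(\tau_1;\theta)\|\le C(|\tau_2-\tau_1|+\ell/n)$.
\end{enumerate}
\end{lemma}

Let $E_n$ be the event that these bounds hold, for a sufficiently large $K$, and that $\|\hth-\theta_0\|\le\ell/\sqrt n$. Then $\PP(E_n)\to1$.

\subparagraph{Proof of Proposition \ref{P2}-(i).}
Put $I_0=I_\tau(t,b)$ and let $\lambda$ be the maximiser in \eqref{eq:I}. We may assume $\varepsilon<1-I_0$. Set $\omega(x,y)=e^{\sgn(x'b)\lambda'x}$ if $y$ lies between $0$ and $x'b$, and $\omega(x,y)=1$ otherwise. Define
\[
\Phi(u)=\E\Big[f_\tau(X)X\int_0^{X'u}\omega(X,y)\,dy\Big],\qquad
\zeta=\E\Big[f_\tau(X)X\int_{-\infty}^0(\omega(X,y)-1)\,dy\Big].
\]
Then $\Phi(0)=0$, and the first order condition for $\lambda$ says that $\Phi(b)=t\mu$. The map $\Phi$ is continuous and satisfies $(u-\widetilde u)'(\Phi(u)-\Phi(\widetilde u))\ge c\|u-\widetilde u\|^2$. It is therefore a bijection of $\R^p$ with a Lipschitz inverse. Fix a small $\gamma>0$ and put $\eta=\gamma/(4\sqrt p)$. With $\iota_j$ the coordinate vectors, let $\mathcal S$ consist of the $4p$ points $\Phi^{-1}(\pm\gamma\iota_j)$ and $\Phi^{-1}(t\mu\pm\gamma\iota_j)$.

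Choose a multiple $\sigma_0$ of $\delta_n$ with $|\sigma_0-\tau|\le2/\ell$ and $[\sigma_0,\sigma_0+1/\ell]\subset\T$. Put
\[
L=\lceil\sqrt\ell\,\rceil,\qquad\sigma_m=\sigma_0+2mL\delta_n,\qquad M=\lfloor(2\ell L\delta_n)^{-1}\rfloor=n^{1-o(1)} .
\]

\medskip\noindent\textit{\textbf{Step 1. Exploration.}}
Fix lattice points $\theta$ and $a_0$ within $C\ell/\sqrt n$ of $\theta_0$ and $\beta(\sigma_0)$ respectively. Fix also $s\in\mathbb Z^p$ within $C\ell\sqrt n$ of $n\mu$. In this step and the next, replace the sample by a Poisson process whose intensity is $n$ times the law of $W$. Write $G(a)=G(\theta,a)$ and $\Gamma(a)=\E[G(a)]/n$. The derivative of $\Gamma$ is continuous in $(\theta,a)$ and equals $H(\tau)$ at $(\theta_0,\beta(\tau))$. So $\Gamma$ has a local inverse, defined on a fixed ball around $\tau\mu$ for all the $\theta$ considered.

Starting from $a_0$, define recursively
\[
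e_m=G(a_m)-G(a_0)-(\sigma_m-\sigma_0)s .
\]
Stop if $\|e_m\|>\ell^{4/3}$. Otherwise let $a_{m+1}$ be a lattice point nearest to the solution $a$ of
\begin{equation}\label{eq:steer}
n\Gamma(a)=n\Gamma(a_m)+2L\delta_ns-e_m .
\end{equation}
Note that $e_0=0$ and that $nL\delta_n$ is of exact order $\ell^{3/2}$. By induction, $a_m=\beta(\tau)+O(1/\ell)$ for all $m\le M$ up to stopping, so the recursion is well defined. Since $H(\tau)^{-1}\mu=\beta^{(1)}(\tau)$,
\[
a_{m+1}-a_m=2L\delta_n\big(\beta^{(1)}(\tau)+o(1)\big).
\]
It follows that $h(z,\theta)'a_m$ increases with $m$ for every $z\in\mathcal Z$. The slabs
\[
B_m=\{X(\theta)'a_m<Y(\theta)\le X(\theta)'a_{m+1}\}
\]
are thus disjoint, and each has intensity $O(\ell^{3/2})$. The slab $B_m$ takes countably many values and is determined by the points in $B_0,\dots,B_{m-1}$, which we call the past. Given the past, the points in $B_m$ therefore form a Poisson process with the original intensity.

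By \eqref{eq:steer},
\[
e_{m+1}=G(a_{m+1})-G(a_m)-n\big(\Gamma(a_{m+1})-\Gamma(a_m)\big)+O(1).
\]
Given the past, this is a centred compound Poisson sum of bounded vectors, up to the $O(1)$ term. By Bernstein's inequality, $\|e_{m+1}\|>\ell^{4/3}$ has conditional probability at most $C\exp(-c\ell^{8/3}/\ell^{3/2})$. The probability of stopping by time $M$ is therefore at most $CM\exp(-c\ell^{7/6})$.

\medskip\noindent\textit{\textbf{Step 2. One trial in each slab.}}
Suppose that $m<M$ and that the exploration has not stopped. Put $\tau_m^*=\sigma_m+L\delta_n$ and let $a_m^*$ solve
\[
n\Gamma(a_m^*)=n\Gamma(a_m)+L\delta_ns-e_m-\ell\zeta .
\]
Then $a_m^*-a_m=L\delta_n(\beta^{(1)}(\tau)+o(1))$. As $L\to\infty$, all planes with coefficient $a_m^*+O(\ell/n)$ lie inside $B_m$. Call trial $m$ a \emph{success} if
\begin{equation}\label{eq:succ}
\big\|G(a_m^*+\ell u/n)-G(a_0)-(\tau_m^*-\sigma_0)s-\ell\Phi(u)\big\|\le\eta\ell\qquad\text{for all }u\in\mathcal S .
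\end{equation}
This event depends only on the past and on the points in $B_m$.

Condition on the past and put
\[
\Delta(W)=X(\theta)\big\{\mathbb I\big(Y(\theta)\le X(\theta)'(a_m^*+\ell b/n)\big)-\mathbb I\big(Y(\theta)\le X(\theta)'a_m^*\big)\big\}.
\]
Let $\QQ$ be the Poisson law on $B_m$ obtained by multiplying the intensity by $e^{\lambda'\Delta}$. By \eqref{eq:loc}, the $\QQ$-mean of $G(a_m^*+\ell u/n)-G(a_m)$ is
\[
n\big(\Gamma(a_m^*)-\Gamma(a_m)\big)+\ell\zeta+\ell\Phi(u)+o(\ell)=L\delta_ns-e_m+\ell\Phi(u)+o(\ell).
\]
Here $\ell\zeta$ accounts for the tilted part of the wedge lying below the plane $a_m^*$. The variance is $O(\ell^{3/2})=o(\ell^2)$. By the definition of $e_m$ and Chebyshev's inequality, \eqref{eq:succ} has $\QQ$-probability tending to one. In the same way, with $\QQ$-probability tending to one,
\[
\log\frac{d\QQ}{d\PP}=\lambda'\sum_i\Delta(W_i)-n\E\big[e^{\lambda'\Delta(W)}-1\big]\le\ell\big(t\lambda'\mu-\Lambda_\tau(b,\lambda)+\varepsilon/3\big)=\ell(I_0+\varepsilon/3).
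\]
For large $n$, the conditional probability of success is therefore at least $\pi_n=n^{-I_0-\varepsilon/2}$, uniformly in $(\theta,a_0,s)$, $m$ and the past.

Count the trials after stopping as successes. The number of successes then stochastically dominates a binomial $(M,\pi_n)$ variable. Hence, outside an event of probability at most
\begin{equation}\label{eq:fail}
CM\exp(-c\ell^{7/6})+\exp(-M\pi_n/8),
\end{equation}
the exploration does not stop and has at least $M\pi_n/2\ge n^{1-I_0-\varepsilon}$ successes.

\medskip\noindent\textit{\textbf{Step 3. Return to the estimator.}}
The bound \eqref{eq:fail} decreases faster than any power of $n$. Conditioning the Poisson process to have exactly $n$ points recovers the sample and multiplies probabilities by at most $3\sqrt n$. There are only polynomially many triples $(\theta,a_0,s)$. So, with probability tending to one, the conclusion of Step 2 holds in the actual sample for all triples at once.

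On this event and $E_n$, take $\theta$, $a_0$ and $s$ to be the roundings of $\hth$, $\hb(\sigma_0)$ and $S(\hth)$. Lemma \ref{L1} gives, uniformly in $a$ near $\beta(\tau)$,
\[
G(\hth,a)-\tau_m^*S(\hth)=G(\theta,a)-G(\theta,a_0)-(\tau_m^*-\sigma_0)s+O(u_n).
\]
Let $m$ be a success. For $u\in\mathcal S$, the vector $g_u=\ell^{-1}\{G(\hth,a_m^*+\ell u/n)-\tau_m^*S(\hth)\}$ is then within $\eta+o(1)$ of $\Phi(u)$. Write $\hb(\tau_m^*)=a_m^*+\ell\widehat u/n$. Choose $j$ and a sign with $\pm\iota_j'\widehat u\ge\|\widehat u\|/\sqrt p$, and take $u=\Phi^{-1}(\pm\gamma\iota_j)$. By \eqref{eq:sub},
\[
(\gamma/\sqrt p-2\eta)\|\widehat u\|\le g_u'\widehat u\le g_u'u\le C\gamma^2,
\]
so $\|\widehat u\|\le C\gamma$, with $C$ free of $\gamma$.

At level $\tau_m^*+\delta_n$ the scaled subgradient is $g_u-t\mu+o(1)$. The same argument, centred at $b$ and using the points $\Phi^{-1}(t\mu\pm\gamma\iota_j)$, shows that $\hb(\tau_m^*+\delta_n)$ is within $C\gamma\ell/n$ of $a_m^*+\ell b/n$. For small $\gamma$ and large $n$, we conclude that $\Xi_n(\tau_m^*,\tau_m^*+\delta_n)\in O$. The $\tau_m^*$ are distinct multiples of $\delta_n$, which completes the proof. $\hfill\square$

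\subparagraph{Proof of Proposition \ref{P2}-(ii).}
By Lemma \ref{L1}-(iii) we may take $F$ compact. It then suffices to find, for each point of $F$, a bounded neighbourhood $O$ and an $\varepsilon>0$ such that the count for $O$ is at most $n^{r-I_*-\varepsilon}$ with probability tending to one.

Adding the optimality inequalities at two levels $\tau_1<\tau_2$ gives $S(\hth)'(\hb(\tau_2)-\hb(\tau_1))\ge0$, as in \cite{BK82}. So a point with $\mu'b<0$ has a neighbourhood which, on $E_n$ and for large $n$, contains no increment. For any other point of $F$, \eqref{eq:I} and continuity provide $\lambda$, $\varepsilon>0$ and a bounded neighbourhood $O$ such that
\begin{equation}\label{eq:nb}
t\lambda'\mu-\Lambda_\tau(b,\lambda)\ge I_*+3\varepsilon\qquad\text{on }O .
\end{equation}

\medskip\noindent\textit{\textbf{Step 1. Discretisation.}}
If the first step is not of type (S1), set $q=0$ and omit all terms involving $\psi$. There is a deterministic set $\mathcal C_n$ of at most $n^{r-1+o(1)}$ points, all within $C\ell/\sqrt n$ of $\theta_0$, such that with probability tending to one $\hth-n^{-1}A\sum_i\psi(W_i)$ is within $C/n$ of $\mathcal C_n$. Under (S1), take the lattice points within $\ell/n$ of $\theta_0$. Under (S2), take the possible values of $\hth$ within $\ell/\sqrt n$ of $\theta_0$. Otherwise take all lattice points within $2\ell/\sqrt n$ of $\theta_0$. We work on this event, on $E_n$, and on the event $\|\sum_i\psi(W_i)\|\le\ell\sqrt n$.

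Suppose $\Xi_n(\tau_1,\tau_2)\in O$. Let $j_1$ and $j_2$ be the integer parts of $n\tau_1$ and $n\tau_2$. Round $\hb(\tau_1)$ and $\hb(\tau_2)$ to lattice points $a_1$ and $a_2$, and round $\sum_i\psi(W_i)$ to $w\in\mathbb Z^q$. Choose $\vartheta\in\mathcal C_n$ such that $\theta=\vartheta+Aw/n$ is within $C/n$ of $\hth$. Put
\[
\tau=j_1/n,\qquad t=(j_2-j_1)/\ell,\qquad b=n(a_2-a_1)/\ell .
\]
The index $(j_1,j_2,a_1,a_2,w,\vartheta)$ belongs to the deterministic set on which $(\tau,t,b)$ is within $C/\ell$ of $O$, $\|a_1-\beta(\tau)\|\le C\ell/\sqrt n$ and $\|w\|\le2\ell\sqrt n$. This set has at most
\begin{equation}\label{eq:card}
n\cdot n^{p/2}\cdot n^{q/2}\cdot n^{r-1+o(1)}
\end{equation}
elements, since given $(j_1,a_1)$ there are only $O(\ell^{p+1})$ choices of $(j_2,a_2)$. Define
\begin{align*}
\xi_i&=\Big(\psi(W_i),\ X_i(\theta)\big\{\mathbb I(Y_i(\theta)\le X_i(\theta)'a_1)-\tau\big\}\Big),\\
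\Delta_i&=X_i(\theta)\big\{\mathbb I(Y_i(\theta)\le X_i(\theta)'a_2)-\mathbb I(Y_i(\theta)\le X_i(\theta)'a_1)\big\}.
\end{align*}
Lemma \ref{L1} gives $\sum_i\xi_i=(w,0)+O(u_n)$ and $\sum_i\Delta_i=\ell t\mu+o(\ell)$. So, for large $n$,
\begin{equation}\label{eq:event}
\Big\|\sum_i\xi_i-(w,0)\Big\|\le\ell\qquad\text{and}\qquad\lambda'\sum_i\Delta_i\ge\ell(t\lambda'\mu-\varepsilon).
\end{equation}
It remains to count the indices for which \eqref{eq:event} holds.

\medskip\noindent\textit{\textbf{Step 2. Probability for one index.}}
Fix an index. Under $\QQ$, let the $W_i$ be i.i.d.\ with density $e^{\lambda'\Delta_i}/\E[e^{\lambda'\Delta_i}]$ relative to their original law. By \eqref{eq:loc},
\[
\big(\E[e^{\lambda'\Delta_1}]\big)^n\le\exp\big(n\E[e^{\lambda'\Delta_1}-1]\big)=n^{\Lambda_\tau(b,\lambda)+o(1)} .
\]
Together with \eqref{eq:nb}, this bounds the probability of \eqref{eq:event} by
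\begin{equation}\label{eq:tilt}
n^{-I_*-2\varepsilon+o(1)}\ \QQ\Big(\Big\|\sum_i\xi_i-(w,0)\Big\|\le\ell\Big).
\end{equation}
The inequality of \cite{E68} states that, for any random vector $\xi$ in $\R^j$ and any $\eta>0$,
\[
\sup_y\PP(\|\xi-y\|\le1)\le C(j,\eta)\int_{\|u\|\le\eta}\big|\E[e^{\mathrm iu'\xi}]\big|\,du .
\]
Consider any sequence of indices along which $\tau$ converges, say to $\tau_\infty$. The tilt changes the law of one observation by $O(\ell/n)$ in total variation. Hence the $\QQ$-law of $\xi_1$ converges weakly to that of $(\psi(W),X(\mathbb I(U\le\tau_\infty)-\tau_\infty))$, whose covariance matrix is nonsingular. The characteristic function $\varphi$ of $\xi_1$ under $\QQ$ therefore satisfies, for some $\eta>0$, all large $n$ and all $\|u\|\le\eta$,
\[
1-|\varphi(u)|^2=\E_{\QQ}\big[1-\cos u'(\xi_1-\xi_2)\big]\ge\tfrac13\E_{\QQ}\big[(u'(\xi_1-\xi_2))^2\,\mathbb I(\|\xi_1-\xi_2\|<1/\eta)\big]\ge c\|u\|^2 .
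\]
So $\sum_i\xi_i$ falls in any given unit ball with $\QQ$-probability $O(n^{-(p+q)/2})$. By compactness of $\T$, this bound is uniform over the indices. The last factor in \eqref{eq:tilt} is thus at most $n^{-(p+q)/2+o(1)}$.

Multiplying by \eqref{eq:card}, the expected number of indices satisfying \eqref{eq:event} is at most $n^{r-I_*-2\varepsilon+o(1)}$. Markov's inequality completes the proof. $\hfill\square$

\section*{Appendix 2. Proof of the intermediary Lemma}

\subparagraph{Proof of Lemma \ref{L1}.}
(i) The statements on $S$ follow from the Lipschitz condition and Chebyshev's inequality. For a lattice point $(\theta,a)$ within $C/n$ of $\mathcal N$, the number of residuals $Y_i(\theta)-X_i(\theta)'a$ of absolute value at most $2\sqrt\ell/n$ is binomial with mean $O(\sqrt\ell)$. It exceeds $u_n$ with probability at most
\[
(C\sqrt\ell/u_n)^{u_n}\le\exp(-c\ell\sqrt{\log\ell}).
\]
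There are polynomially many such lattice points, and the residuals are uniformly Lipschitz in $(\theta,a)$. So, with probability tending to one, for every $(\theta,a)\in\mathcal N$ at most $u_n$ residuals have absolute value at most $\sqrt\ell/n$. Only the indicators of these observations can change when $(\theta,a)$ moves by $K/n$. This proves the bound on $G$.

(ii) Hoeffding's inequality at the lattice points, together with (i), shows that with probability tending to one $G(\theta,a)-\tau S(\theta)$ is uniformly within $C\ell\sqrt n$ of its expectation. By the Lipschitz condition and the bounded density, replacing $\theta$ by $\theta_0$ changes that expectation by $O(\ell\sqrt n)$. At $\theta_0$ the expectation vanishes for $a=\beta(\tau)$, and the density is bounded below. Hence, for $a$ near $\beta(\tau)$,
\[
(a-\beta(\tau))'\big(G(\theta,a)-\tau S(\theta)\big)\ge cn\|a-\beta(\tau)\|^2-C\ell\sqrt n\,\|a-\beta(\tau)\| .
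\]
The right side is positive on the sphere $\|a-\beta(\tau)\|=C_1\ell/\sqrt n$ if $C_1$ is large. A minimiser outside this sphere would contradict \eqref{eq:sub} at the point where the segment joining it to $\beta(\tau)$ meets the sphere. This proves the first bound. At a minimiser, zero is a subgradient, and two subgradients differ only through the observations with zero residual. There are at most $u_n$ of these, which proves the second bound.

(iii) Take lattice points $(\theta,a_1)$ and $(\theta,a_2)$ in $\mathcal N$ with $\|\theta-\theta_0\|\le2\ell/\sqrt n$, and put $d=a_2-a_1$. Then $d'(G(\theta,a_2)-G(\theta,a_1))$ is the sum of $|X_i(\theta)'d|$ over the observations between the two planes. Its mean is at least $cn\|d\|^2$, and its terms lie in $[0,C\|d\|]$. By Chernoff's inequality, it falls below half its mean with probability at most $\exp(-cn\|d\|)$. For $C_2$ large, a union bound shows that, with probability tending to one, all such triples with $\|d\|\ge C_2\ell/n$ satisfy
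\[
\|G(\theta,a_2)-G(\theta,a_1)\|\ge cn\|d\| .
\]
Apply this to the roundings of $\theta$, $\hb(\tau_1;\theta)$ and $\hb(\tau_2;\theta)$. By (i) and (ii), the left side is at most $Cn|\tau_2-\tau_1|+Cu_n$, which gives (iii). $\hfill\square$

\section*{Appendix 3. Proof of Proposition \ref{P3}}

Here $f_\tau$ does not depend on $x$. Rescaling $b$ and applying an affine map to the covariates, we may take $f_\tau=1$ and choose the cube freely. So $\kappa(\mathcal X)$ depends on $d$ only. Strict monotonicity follows from the last statement of Theorem \ref{T3}, applied with uniform errors.

By Proposition \ref{P1}-(ii), a minimiser $b$ in \eqref{eq:kappa} cannot be interior to the constraint set. Hence $g=X'b$ is nonnegative and has minimum zero on the cube. For such $b$,
\[
I(1,b)=\sup_\lambda\E\big[\lambda'X-g(e^{\lambda'X}-1)\big].
\]
Let $d=1$, with the covariate $z$ uniform on $[0,1]$. By symmetry we may take $g=2\alpha z$ with $\alpha>0$. Maximising over the intercept of $\lambda$ gives $\alpha-1-\log\alpha$ plus the supremum displayed in the Proposition. The minimum is at $\alpha=1$.

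For general $d$, let the covariates be uniform on $[-1,1]$. The choice $\lambda'X=1-g$ gives the lower bound below, and pointwise maximisation gives the upper bound:
\[
\E\big[1-ge^{1-g}\big]\le I(1,b)\le\E[g-1-\log g].
\]
Take $g=1-\bar z$, where $\bar z$ is the average of the covariates. Then $\E[\bar z^2]=1/(3d)$ and $\E|\bar z|^3=O(d^{-3/2})$. Also $\PP(\bar z>1/2)\le e^{-d/8}$ and $\E[\log^2g]=O(\log^2d)$. A Taylor expansion on $\{\bar z\le1/2\}$ and the Cauchy--Schwarz inequality on its complement give $\kappa_d\le(1+o(1))/(6d)$.

Now let $g$ correspond to a minimiser, and put $\sigma^2=\E[(g-1)^2]$. Since $g$ vanishes at a vertex, the Cauchy--Schwarz inequality gives $1\le(1+3d)\sigma^2$. On $[0,\infty)$, the function $1-ge^{1-g}$ is nonnegative, is bounded away from zero outside each neighbourhood of $1$, and is at least $\frac12(g-1)^2-C|g-1|^3$. As $\kappa_d\to0$, it follows that $g\to1$ in probability. Independence and symmetry of the uniform covariates give $\E[(g-1)^4]\le3\sigma^4$, so $\sigma\to0$ by the Paley--Zygmund inequality. Therefore
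\[
\kappa_d\ge\tfrac12\sigma^2-C\sigma^3\ge\frac{1-o(1)}{6d},
\]
which completes the proof. $\hfill\square$

\end{document}
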